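# Merging Two Vertices: A Counting Counterexample to Quotient-Graph Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

Theorem 3.1 of Li, Kaba, and Ravanbakhsh (AISTATS 2025) asserts that observations paired across perfect interventions identify a certain quotient of the latent causal graph. Kishan refuted it by shearing the latent coordinates and showing that an edge of the resulting model has no admissible image in the quotient.

We give a simpler refutation, which changes no coordinates and follows no edge into the quotient. In a three-variable Gaussian model, we regard two variables as one vector-valued vertex, as the published hypothesis class permits. The equations, interventions, and observations stay the same. The claim then demands a surjection from two vertices onto three, so it fails for every notion of graph morphism that is surjective on vertices.

We also derive Kishan's scalar counterexamples from one short argument. This includes the $n$-variable family with $n-1$ edges and the minimum number $\lceil\log_2 n\rceil$ of root-intervention regimes.

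## 1 Introduction

In weakly supervised causal representation learning, one observes the same unit before and after a random intervention on its latent variables. For real-valued variables, each of which is sometimes targeted alone, Brehmer et al. [2] showed that such pairs determine the causal graph under regularity assumptions. Li et al. [6] allow arbitrary target families, vector-valued variables, and an unknown number of vertices. Their Theorem 3.1 says that the graph of every model fitting the data maps onto a specified quotient of the true graph.

Kishan's main theorem [4, Theorem 4.3] is that this is false, even when the map may contract edges. The shortest earlier proof we know is the two-variable version in [4, Appendix B]. It takes an edgeless model with a sheared mixing map, checks that a chain produces the same observed pairs, and shows that the chain's edge can be neither preserved nor contracted.

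This note contributes the following.

- We refute the claim by grouping one system of equations in two ways and counting vertices (Theorem 3.1). The shear, the comparison of two latent systems, and the analysis of homomorphisms all drop out. The conclusion is also stronger, since it survives arbitrary deletion of edges.
- We obtain both obstructions of [4] from the same system with a single atomic root intervention (Corollary 3.2).
- We prove the scalar statements [4, Theorems 4.3 and 7.2] together and in full (Section 5). The construction there is Kishan's, and only the verification is shortened: one coefficient of a density replaces the covariance computations.

No result of [4] is used as an ingredient. Theorem 3.2 of [6] is outside our scope.

## 2 Setup and the claim to be refuted

### 2.1 Paired models

We follow [6, Section 2.1]. Each vertex $i$ of a finite DAG $G=(V,E(G))$ carries a real vector space $\mathcal Z_i$ and an equation

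$$Z_i=f_i(Z_{\mathrm{pa}(i)},E_i),$$

where the noises $E_i$ are independent. A target $S$ is drawn from a family $\mathcal I\subseteq 2^V$, each member having positive probability. The post-intervention state $\widetilde Z$ is obtained by resetting each vertex in $S$ to a function of fresh noise, independent of $E$. All other vertices keep their equations and their noise values. One observes

$$(X,\widetilde X)=(g(Z),g(\widetilde Z)).$$

The hypothesis class $\Theta$ of [6, Section 3.2] imposes three conditions.

- **(H1)** The law of $Z$ is faithful: its conditional independences are exactly the d-separations of $G$.
- **(H2)** The noise spaces at $i$ are isomorphic to $\mathcal Z_i$, the noise laws are absolutely continuous, and all mechanisms are $C^1$.
- **(H3)** The mixing map $g$ is a diffeomorphism.

The class fixes neither the number of vertices nor their dimensions. We call a model *scalar* if every $\mathcal Z_i$ is $\mathbb R$.

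### 2.2 The quotient graph

Write $\mathrm{nd}(S)$ for the set of vertices that are neither in $S$ nor descendants of a vertex in $S$. Put two vertices in the same *block* if they belong to exactly the same sets $\mathrm{nd}(S)$, $S\in\mathcal I$. The blocks are the atoms of the Boolean algebra that these sets generate. The quotient graph has one vertex per block and inherits the edges between distinct blocks.

A family of sets *separates* $V$ if, for any two distinct vertices, some member contains exactly one of them. All blocks are singletons precisely when the sets $\mathrm{nd}(S)$ separate $V$.

### 2.3 The claim

Let the ground truth $\theta^\star\in\Theta$ have graph $G^\star$ and quotient $Q^\star$. Theorem 3.1 of [6] asserts the following, along with a distributional condition that we will not need.

> **Claim.** If a rival $\theta'\in\Theta$ with graph $G'$ gives $(X,\widetilde X)$ the same law as $\theta^\star$, then there is a graph homomorphism $G'\to Q^\star$ that is surjective on vertices.

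Kishan [4] considers two readings. A *strict* homomorphism sends every edge to an edge. A *contracting* homomorphism may instead send both ends of an edge to one vertex.

## 3 A counterexample by counting

**Theorem 3.1** (Two vertices against three). *There are linear-Gaussian models $\theta^\star,\theta'\in\Theta$, both with identity mixing, whose observed pairs agree pathwise in each of two regimes, such that $Q^\star$ has three vertices and $G'$ has two. Hence Theorem 3.1 of [6] is false, whatever a homomorphism is required to do with edges.*

*Proof.* Let $A,B,D\sim\mathcal N(0,1)$ and $C_1,C_2,C_3\sim\mathcal N(1,1)$ be independent, and set

$$Z_1=A,\qquad Z_2=Z_1+B,\qquad Z_3=D. \tag{1}$$

With probability $p\in(0,1)$, reset $Z_1$ to $C_1$. Otherwise reset $(Z_2,Z_3)$ to $(C_2,C_3)$. Use identity mixing, and read this system in two ways.

- In $\theta^\star$, each coordinate is a vertex. The graph is $1\to2$ with $3$ isolated, and the targets are $\{1\}$ and $\{2,3\}$.
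- In $\theta'$, the pair $Z_v=(Z_2,Z_3)=(Z_1,0)+(B,D)$ is one vertex. The graph is $1\to v$, and the targets are $\{1\}$ and $\{v\}$.

The observed pairs are the same random variables, and (H2) and (H3) hold by inspection. For (H1), note that $Z_3$ is independent of $(Z_1,Z_2)$ and that $\mathrm{Cov}(Z_1,Z_2)=1$. So $Z_1$ and $Z_2$ are dependent with or without conditioning on $Z_3$, and $Z_1$ and $Z_v$ are dependent. Both models are therefore faithful.

In $\theta^\star$ we have $\mathrm{nd}(\{1\})=\{3\}$ and $\mathrm{nd}(\{2,3\})=\{1\}$, which gives three blocks. No map from the two vertices of $G'$ reaches all three. ∎

Since the pairs agree within each regime, revealing the regime does not help. The first regime alone already defeats both readings in Section 2.3.

**Corollary 3.2** (One atomic root intervention). *Keep only the target $\{1\}$ in the two models above. Then no strict or contracting homomorphism maps $G'$ onto $Q^\star$. Moreover, there is no strict homomorphism from $G^\star$ itself to $Q^\star$.*

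*Proof.* The blocks are now $\{1,2\}$ and $\{3\}$, so $Q^\star$ has two vertices and no edge. A surjection from $G'$ sends $1$ and $v$ to distinct vertices, so it neither contracts nor preserves $1\to v$. Likewise, $Q^\star$ has no edge to receive the edge $1\to2$ of $G^\star$. ∎

## 4 Why the claim fails

Every target in (1) contains both or neither of the vertices $2$ and $3$, so the interventions remain perfect when these vertices are merged. A non-descendant set nevertheless separates them, because only $2$ descends from $1$. The quotient thus insists on a distinction that a rival need not make.

Seen from the rival, $v$ is a descendant of $1$, yet its second coordinate is unaffected by an intervention on $1$. Faithfulness permits this, since it concerns $Z_v$ as a whole.

The failure differs from the one in [4, Section 5], where a change of latent coordinates alters which coordinates stay fixed. Here the change of coordinates is the identity.

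## 5 Scalar counterexamples in every dimension

The examples in [4] have the additional feature that both models are scalar and share a vertex set. We now recover them, using Kishan's shear.

Fix a finite set $V$, a vertex $r\in V$, a nonempty set $P\subseteq V\setminus\{r\}$, and nonzero reals $a_i$ for $i\in P$. With independent standard Gaussian noises, let

$$Z_i=E_i\quad(i\ne r),\qquad Z_r=E_r+\sum_{i\in P}a_iZ_i. \tag{2}$$

The graph $H$ of this system has the edges $i\to r$ for $i\in P$.

**Lemma 5.1** (Faithfulness from one coefficient). *The law of (2) is faithful to $H$.*

*Proof.* In any acyclic system with independent noises, d-separation implies conditional independence [8, Theorems 1.2.4 and 1.4.1]. For the converse, two d-connected sets contain a d-connected pair, and conditional independence passes to subvectors. It therefore suffices to treat two vertices $i,j$ that are d-connected given a set $K$.

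The path joining them is either a single edge into $r$ or $i\to r\leftarrow j$ with $r\in K$. In both cases $i,j\in P\cup\{r\}$, and $r$ belongs to $T=K\cup\{i,j\}$. Absorb the parents outside $T$ into the noise at $r$. The new noise is centered Gaussian, has some variance $\sigma^2\geq1$, and is independent of $Z_{T\setminus\{r\}}$. Thus $Z_T$ has a density $\rho$ with

$$-2\log\rho(z)=\text{const}+\sum_{\ell\in T\setminus\{r\}}z_\ell^2+\frac1{\sigma^2}\Big(z_r-\sum_{\ell\in P\cap T}a_\ell z_\ell\Big)^2 .$$

Both $z_i$ and $z_j$ have nonzero coefficients inside the last square, so $\partial_i\partial_j\log\rho\neq0$. Conditional independence would make $\log\rho$ a function of $(z_i,z_K)$ plus a function of $(z_j,z_K)$, and this derivative would vanish. ∎

**Theorem 5.2** (Separating families that miss a vertex). *Let $\mathcal I$ be a family of subsets of $V\setminus\{r\}$ that separates $V$, with any positive target probabilities. There are scalar linear-Gaussian models $\theta^\star,\theta'\in\Theta$ on $V$, both with target family $\mathcal I$, such that:*

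1. *$G^\star$ is edgeless and $G'=H$, so all targets consist of roots in both models;*
2. *the observed pairs agree pathwise for every target;*
3. *$Q^\star$ is the edgeless graph on $|V|$ singleton blocks;*
4. *no strict or contracting homomorphism maps $G'$ onto $Q^\star$.*

*Proof.* The solution of (2) is $Z=s(E)$, where the linear map $s$ adds $\sum_{i\in P}a_iE_i$ to coordinate $r$. Subtracting the same sum inverts it. Let $\theta'$ be (2) with identity mixing. Let $\theta^\star$ be the edgeless model with latent vector $E$ and mixing map $s$. In both, the target $S$ resets each $i\in S$ to a fresh independent $C_i\sim\mathcal N(1,1)$.

Conditions (H2) and (H3) hold by construction. Condition (H1) holds for $\theta^\star$ by independence and for $\theta'$ by Lemma 5.1.

Let $E^S$ be $E$ with $C_i$ in place of $E_i$ for $i\in S$. As $r\notin S$, the intervened equations of $\theta'$ are (2) with noise $E^S$. Both models therefore output $(s(E),s(E^S))$.

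In $G^\star$ the sets $\mathrm{nd}(S)=V\setminus S$ separate $V$, which gives statement 3. A surjection from $G'$ to $Q^\star$ is then a bijection. It contracts no edge, and there is no edge in $Q^\star$ to receive one. Since $P\ne\varnothing$, statement 4 follows. ∎

**Corollary 5.3** (Kishan [4, Theorems 4.3 and 7.2]). *The conclusions of Theorem 5.2 hold in the following cases.*

- *(a) There are three variables, the targets are $\{1\}$ and $\{3\}$, and the rival graph is $1\to2$ with $3$ isolated.*
- *(b) There are $n$ variables, for any $n\ge2$, the rival has $n-1$ edges, and there are $k=\lceil\log_2n\rceil$ distinct nonempty targets.*

*No family of fewer than $\lceil\log_2n\rceil$ targets produces $n$ blocks.*

*Proof.* For (a), take $V=\{1,2,3\}$, $r=2$, $P=\{1\}$, and $a_1=1$. These are exactly the models of [4, Section 4].

For (b), take $V=\{0,\dots,n-1\}$, $r=0$, and $P=V\setminus\{0\}$. For $0\le t<k$, let $S_t$ consist of the vertices whose binary expansion contains $2^t$. These sets omit $0$ and separate $V$. They are distinct and nonempty because the vertex $2^t<n$ lies in $S_t$ alone.

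Finally, $m$ sets allow at most $2^m$ membership patterns, so $n$ blocks require $m\ge\log_2n$. ∎

*Remark 5.4* (General flattening). The pathwise identity does not need linearity. Suppose a model has absolutely continuous noise, a diffeomorphic solution map $s$, and a diffeomorphic mixing map $g$. Suppose each target $S$ consists of roots, reset to values $f_i(U_i)$ with $U_S$ absolutely continuous and independent of $E$. The intervened equations are the original equations with noise $E^S=(U_S,E_{V\setminus S})$. The observed pair is therefore $(g(s(E)),g(s(E^S)))$, which is the pair of an edgeless model with mixing map $g\circ s$. This is [4, Theorem 6.1], by Kishan's argument.

## 6 Boundaries and consequences for repair

### 6.1 Weakening the morphism

The examples in [4] would be compatible with a notion of abstraction that may delete edges. Theorem 3.1 rules out that repair. The repair fails even with two atomic root interventions, the design used in Kishan's main example.

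**Proposition 6.1.** *There are linear-Gaussian models $\theta^\star,\theta'\in\Theta$ with identity mixing, two atomic root targets, and pathwise equal observed pairs, such that $Q^\star$ has four vertices and $G'$ has three.*

*Proof.* Let $\theta^\star$ be (2) with $V=\{1,2,3,4\}$, $r=3$, and $P=\{1,2\}$. Use the targets $\{1\}$ and $\{2\}$ with fresh Gaussian resets. The non-descendant sets $\{2,4\}$ and $\{1,4\}$ separate $V$. Form $\theta'$ by merging $3$ and $4$ into one vertex $v$, which gives the graph $1\to v\leftarrow2$.

Only faithfulness needs checking. Lemma 5.1 applies to $\theta^\star$ and to the subsystem $(Z_1,Z_2,Z_3)$. Appending the independent coordinate $Z_4$ to $Z_3$ changes no conditional independence in that subsystem, so $\theta'$ is faithful too. ∎

### 6.2 Restricting the hypothesis class

In Theorem 3.1 every vertex lies in some target, and the two mixing maps coincide. Assuming such coverage, or even a known mixing map, therefore does not rescue the claim. Restricting to scalar models excludes merging but leaves Theorem 5.2. A corrected statement must deal with both constructions.

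## 7 Relation to prior work

The closest work is Kishan [4], to whom we owe the falsity of the claim, the distinction between its two readings, and the scalar constructions. System (1) also appears there, as the rival to a sheared edgeless model. Our step is to make it the ground truth and obtain the rival by merging.

Treating a cluster of variables as one vector-valued vertex is a standard operation; see Anand et al. [1], Tikka et al. [9], and Wahl et al. [10]. We know of no earlier use of it against the claim of [6].

Absorbing causal mechanisms into the mixing map predates [4]. Brehmer et al. [2] use an edgeless model with decoder $g\circ s$ in an example with circle-valued variables, and Liu et al. [7] call the ambiguity transitivity. Lemma 5.1 applies the classical criterion for Gaussian conditional independence in terms of the precision matrix [5, Chapter 5]. Binary digits form a classical separating system, and logarithmic intervention designs appear in Eberhardt et al. [3].

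## 8 Conclusion

The quotient prescribed by Theorem 3.1 of [6] can have more vertices than an admissible model of the same data, and merging two vertices in a three-variable system shows this. The sharper scalar counterexamples of [4] follow from Kishan's shear, one coefficient of a Gaussian density, and binary labels.
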